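# Least-Squares Fitting with Hard Intersecting Communities Is Not Regular at Every Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-constructive weak regularity lemma says that the best Frobenius approximation of a graph by intersecting communities has small cut error, provided that the number of communities is chosen at random. We ask whether this number can be prescribed, and show that for hard (0/1) communities it cannot. For every large $K$ there is a weighted graph whose best $K$-community fits all have relative cut error at least $1/\mathrm{polylog}\,K$, although greedy fitting achieves $O(K^{-1/2})$. The same holds, with absolute error, for cut decompositions of simple directed graphs. More generally, the lemma's trade-off between failure probability and error is optimal up to logarithmic factors over its whole range. The proof rests on a rigidity theorem for binary codes that are decoded linearly.

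## 1 Introduction

Finkelshtein, Ceylan, Bronstein and Levie [1] approximate a large graph by an *intersecting community graph* (ICG), a linear combination of cliques. The quality of the approximation is measured in cut norm, but the ICG is fitted by least squares. Their semi-constructive weak regularity lemma justifies this. If the number of communities is drawn uniformly from $\{1,\dots,K\}$, then with probability $1-1/R$ a Frobenius minimizer has cut error $O(\sqrt{R/K})$.

In this work we ask whether the random choice is needed. It looks like an artifact of the pigeonhole principle. A truncated singular value decomposition satisfies the bound at every rank, because deleting the weakest of $K$ orthogonal terms loses at most a $1/K$ fraction of the energy. For hard communities we show that the randomness is essential: *a single community can be worth a $1/\mathrm{polylog}\,K$ fraction of the energy, even when $K$ others are already available.*

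**Context.** The lemma in [1] covers every affiliation model that contains the indicator vectors. We study the basic model, consisting of the indicators alone. We also treat its directed version, the *intersecting block graphs* (IBGs) of [2], which in the hard case are the cut decompositions of Frieze and Kannan [3].

**Challenges and techniques.**

*How can every community be indispensable?* We give each node $n$ nearly unbiased bits, and condition them so that many subset sums, at all scales, are almost constant. The graph records these sums. Every bit then affects a $1/\mathrm{polylog}$ fraction of the entries, while cancellation keeps the entries bounded.

*How can we exclude all other representations?* A competing fit may use unrelated communities and arbitrarily large coefficients, and rank arguments only give errors of order $1/K$. We prove that any accurate fit with about $n$ bits per node must copy the planted bits. The proof halves the number of mismatched bits, one scale at a time.

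**Contributions.**

- We show that least-squares fitting with exactly $K$ hard communities can have cut error $1/\mathrm{polylog}\,K$ (Theorem 3.1).
- We show that the bound $\sqrt{R/K}$ of [1] is tight up to logarithmic factors for all $5\le R\le K$ (Section 3.2).
- We prove a rigidity theorem for linearly decoded binary codes (Theorem 4.2).

## 2 A primer on the cut norm and hard communities

**Norms.** For $M\in\mathbb R^{N\times N}$, let
$$\|M\|_{\rm F}^2=\frac1{N^2}\sum_{i,j}M_{ij}^2,\qquad \|M\|_\square=\frac1{N^2}\max_{U,V\subset[N]}\Big|\sum_{i\in U,\,j\in V}M_{ij}\Big|.$$
For a vector $v$, $\|v\|$ is its Euclidean norm, $|v|$ is its number of nonzero entries, and $v_S$ is its restriction to $S$. Logarithms and entropies are in base 2. All constants in $O(\cdot)$ are absolute.

**Communities.** A *hard $m$-ICG* is a matrix $\sum_{j=1}^m r_j\mathbf 1_{U_j}\mathbf 1_{U_j}^\top$, with $r_j\in\mathbb R$ and $U_j\subset[N]$. A *hard $m$-IBG* is a matrix $\sum_{j=1}^m r_j\mathbf 1_{U_j}\mathbf 1_{V_j}^\top$. Within either class, $C$ is a *$\delta$-minimizer* for $A$ if $\|A-C\|_{\rm F}$ is at most $1+\delta$ times the minimum over the class.

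**The semi-constructive lemma.** In this normalization and without node features, [1, Theorem 3.1] gives the following. Let $A$ be an undirected graph with weights in $[0,1]$, let $K/R\in\mathbb N$ and $\delta\le1$, and draw $m$ uniformly from $[K]$. With probability at least $1-1/R$, every $\delta$-minimizer $C$ among $m$-ICGs satisfies
$$\|A-C\|_\square=O\big(\|A\|_{\rm F}\sqrt{R/K+\delta}\big).\tag{1}$$
The same argument applies to IBGs [2].

## 3 Approximation of graphs by a prescribed number of communities

### 3.1 The lower bound

**Theorem 3.1.** *Let $c=128$, let $K$ be sufficiently large, and let $1\le w\le K/2$ be an integer.*

*(i) There is a nonzero undirected graph $A$ with weights in $[0,1]$ such that, for every $m\in[K-w,K]$, every $1$-minimizer $C$ among hard $m$-ICGs satisfies*
$$\|A-C\|_\square\ge\frac{\|A\|_{\rm F}}{\sqrt w\,(\log K)^{c}}.$$

*(ii) There is a simple directed graph $A$ such that, for every $m\in[K-w,K]$, every $(\log K)^{-2c}$-minimizer $C$ among hard $m$-IBGs satisfies*
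$$\|A-C\|_\square\ge\frac{1}{\sqrt w\,(\log K)^{c}}.$$

The proof is given in Appendix C. We have not optimized $c$.

### 3.2 Consequences

**Least squares vs. greedy fitting.** Take $w=1$. The greedy argument of [3] reaches relative cut error $\varepsilon$ with $O(\varepsilon^{-2})$ terms. By Theorem 3.1, least squares fails to guarantee this error at every large rank below $2^{\varepsilon^{-1/128}}$. The failure affects all near-minimizers, so tie-breaking cannot repair it.

**Essential tightness of (1).** For $5\le R\le K$, take $w=\lceil 2K/R\rceil$. A uniformly random $m\in[K]$ then gives cut error at least $\|A\|_{\rm F}\sqrt{R/K}/(2(\log K)^c)$ with probability at least $2/R$. So the dependence on $R$ and $K$ in (1) is optimal up to logarithmic factors.

**Jumps in the error curve.** Let $\eta_m$ be the optimal squared Frobenius error with $m$ hard communities. For symmetric $M$, put $q(U)=\mathbf 1_U^\top M\mathbf 1_U$. Then
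$$2\cdot\mathbf 1_U^\top M\mathbf 1_V=q(U\cup V)+q(U\cap V)-q(U\setminus V)-q(V\setminus U).$$
Hence, if the residual has cut norm $x$, one more community lowers the squared error by at least $x^2/4$. In Theorem 3.1(i) with $w=1$, this gives
$$\eta_K-\eta_{K+1}\ge\frac{\|A\|_{\rm F}^2}{4(\log K)^{2c}}.$$
For unconstrained low-rank approximation, the corresponding gap never exceeds $\|A\|_{\rm F}^2/(K+1)$.

## 4 Rigidity of linearly decoded binary codes

Fix a large integer $L$ and $1\le n\le2^L$, and set
$$\theta=L^{-18},\qquad\rho=3L^{19},\qquad\sigma=360L^{39},\qquad\gamma=L^{-116}.$$
A *level* is a number $s\in\{1,2,4,\dots,2^{2L}\}$. A random sign vector $y$ is *smooth* if each coordinate, given any values of all the others, equals $1$ with probability within $\theta$ of $1/2$. Subvectors of smooth vectors are smooth.

**Lemma 4.1.**

*(a) For each level $s$ there is $B_s\in\{0,1\}^{t_s\times n}$, with $t_s=18L^{37}s$ and exactly $\rho$ ones per column, such that every set $S$ of at most $s$ columns meets at least $(1-\theta)\rho|S|$ rows. We call the rows of these matrices **checks**.*

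*(b) There are a smooth law $\mu$ on $\{\pm1\}^n$ with rational probabilities, and integers $|\omega_b|\le n+\sigma$, such that with $\mu$-probability at least $1-2^{-20L}$ every check $b$ satisfies $|\langle b,y\rangle-\omega_b|\le\sigma$.*

**Theorem 4.2 (Rigidity).** *Let $w\ge1$. Let $y\in\{\pm1\}^n$ and $z\in\{\pm1\}^{n+w}$ be defined on a common finite probability space, with $y$ smooth. Suppose that there are an event $\mathcal G_0$ of probability at least $1-\theta/2$ and affine maps $\Phi_s$ such that*
$$\mathbb E\big[1_{\mathcal G_0}\|B_sy-\Phi_s(z)\|^2\big]\le\gamma s\quad\text{for every level }s.$$
*Then, after permuting the coordinates of $z$ and changing some of their signs, there is an event $\mathcal G$ of probability at least $1-\theta$ with*
$$\mathbb E\big[1_{\mathcal G}\,|y-z_{[n]}|\big]\le wL^9.$$

The hypothesis allows a root-mean-square error of $1/\mathrm{poly}(L)$ on each check, and places no bound on the coefficients of $\Phi_s$. Nevertheless, a typical $z$ copies all but $w\,\mathrm{poly}(L)$ of the $n$ bits. The proofs are in Appendices A and B.

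## 5 Building the graphs

Let $L=\lceil\log K\rceil$. We treat two cases in parallel.

- In the *directed case*, $n=K-w-L-3$ and $\epsilon=1/2$.
- In the *undirected case*, $n=\lfloor(K-w)/2\rfloor-L-3$, and $\epsilon>0$ is a rational number that is sufficiently small in terms of $K$.

Put $\kappa=\sqrt\epsilon\,L^{-117}$ and $J=wL^{21}$.

The node set is $X\sqcup Y$, with $|X|=\epsilon N$. Each $x\in X$ is labelled by a check $b$, so that a uniform node carries a uniform row of a uniform level. Each $v\in Y$ is labelled by a pair $(y,\xi)$, so that a uniform node has $y\sim\mu$ and an independent uniform $\xi\in\{\pm1\}^J$. All proportions are rational, so such labellings exist for arbitrarily large $N$. Define
$$\bar A(x,v)=\operatorname{clip}_{[0,1]}\Big(\frac12+\frac{\langle b,y\rangle-\omega_b}{2\sigma}\Big),\qquad \bar A(v,v')=\kappa\,1[\langle\xi,\xi'\rangle>0],\qquad \bar A(x,x')=0.$$
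Set $\bar A(v,x)=\bar A(x,v)$ in the undirected case, and $\bar A(v,x)=0$ in the directed case.

The block $X\times Y$ forces the fit to spend its communities on $y$. The faint block $Y\times Y$ is the structure that the fit then misses.

**Proposition 5.1.** *Use ICGs in the undirected case and IBGs in the directed case.*

*(a) Some hard $C_0$ with at most $K-w$ terms satisfies $\|\bar A-C_0\|_{\rm F}^2\le2\kappa^2$.*

*(b) Every hard $C$ with at most $K$ terms and $\|\bar A-C\|_{\rm F}\le4\kappa$ satisfies $\|\bar A-C\|_\square\ge\kappa/(128\sqrt J)$.*

The proof is given in Appendix C.

## 6 Related work

**Weak regularity.** The weak regularity lemma is due to Frieze and Kannan [3]; see [5] for a linear-algebraic account. Lovász and Szegedy [4] proved it by applying the pigeonhole principle to the errors of best $m$-term approximations, and [1] built on that argument. Kouchly et al. [2] added a certificate, based on the errors at ranks $m$ and $m+1$, and resample $m$ when it fails. Theorem 3.1 shows that such failures do occur. The rank lower bound of Alon discussed in [1] concerns graphs with no good approximation of a given rank. Our graphs have good approximations, and least squares does not find them.

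**Binary factorizations.** Uniqueness of exact factorizations with a binary factor was studied in [8, 9]. Theorem 4.2 concerns approximate factorizations in which the planted factor is ill-conditioned and the competitor may have extra components.

**Borrowed tools.** We use the Friedgut–Kalai–Naor theorem [6] and the reweighting lemma of Cohen et al. [7]. We also borrow unique-neighbour decoding from expander codes [10], noise addition from differential privacy [11], and Maurey's sampling argument [12].

## 7 Summary

For hard communities, the random rank in the semi-constructive weak regularity lemma is necessary, and the lemma's trade-off is optimal up to logarithmic factors.

The result has three limitations. First, it makes no claim about the continuous affiliations in $[0,1]$ used in the experiments of [1]. Second, the undirected example is weighted and has very small Frobenius norm. It contradicts a fixed-rank version of the scale-invariant bound (1), but the case of dense simple undirected graphs remains open. Third, we do not know whether the worst-case cut error at rank $K$ tends to zero at all.

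## References

[1] B. Finkelshtein, İ. İ. Ceylan, M. Bronstein, R. Levie. Learning on large graphs using intersecting communities. arXiv:2405.20724.

[2] J. Kouchly, B. Finkelshtein, M. Bronstein, R. Levie. Efficient learning on large graphs using a densifying regularity lemma. arXiv:2504.18273.

[3] A. Frieze, R. Kannan. Quick approximation to matrices and applications. *Combinatorica*, 1999.

[4] L. Lovász, B. Szegedy. Szemerédi's lemma for the analyst. *GAFA*, 2007.

[5] G. Bodwin, T. Le. Notes on the linear algebraic view of regularity lemmas. arXiv:2505.18740.

[6] E. Friedgut, G. Kalai, A. Naor. Boolean functions whose Fourier transform is concentrated on the first two levels. *Adv. Appl. Math.*, 2002.

[7] M. Cohen, Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. Uniform sampling for matrix approximation. arXiv:1408.5099.

[8] M. Slawski, M. Hein, P. Lutsik. Matrix factorization with binary components. arXiv:1401.6024.

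[9] R. Kueng, J. Tropp. Binary component decomposition, Part II. arXiv:1907.13602.

[10] M. Sipser, D. Spielman. Expander codes. *IEEE Trans. Inf. Theory*, 1996.

[11] C. Dwork, F. McSherry, K. Nissim, A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

[12] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, 1980–81.

## A Auxiliary facts and the proof of Lemma 4.1

### A.1 Auxiliary facts

**(F1)** A random vector $v$ with entries in $\{0,\pm1\}$, length at most $2^{L+1}$ and $\mathbb E|v|\le a$ has $H(v)=O((a+1)L)$. To see this, encode $v$ by listing its nonzero entries.

**(F2)** If $y\in\{\pm1\}^M$ is smooth, then $H(y_S\mid y_{S^c})\ge(1-\theta)|S|$, by the chain rule. Also, $y$ can be coupled with a uniform sign vector $u$ so that $\mathbb E|y-u|\le\theta M$: reveal the bits in order and correct each conditional bias.

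**(F3)** For $z\in\{\pm1\}^M$, we have $\mathbb E\|\mathbb E[z\mid W]\|^2\le2(M-H(z\mid W))$. This follows from subadditivity of entropy and Pinsker's inequality.

**(F4)** For $z\in\{\pm1\}^M$ and $0\preceq P\preceq I$, we have $\mathbb E\,z^\top Pz\le2\operatorname{tr}P+3(M-H(z))$.

Indeed, for uniform $u$ and standard Gaussian $g$,
$$\mathbb Ee^{u^\top Pu/4}=\mathbb Ee^{\langle P^{1/2}g,u\rangle/\sqrt2}\le\mathbb Ee^{g^\top Pg/4}=\det(I-P/2)^{-1/2}\le e^{\operatorname{tr}P/2}.$$
The Gibbs variational inequality gives $\frac14\mathbb E z^\top Pz\le(M-H(z))\ln2+\ln\mathbb Ee^{u^\top Pu/4}$, and the claim follows.

**(F5)** (Friedgut–Kalai–Naor [6].) Let $u$ be uniform on $\{\pm1\}^M$ and let $\ell(u)=\sum_k c_ku_k$. If a $\pm1$-valued function $f(u)$ has $\mathbb E(f-\ell)^2\le\delta$, then $\Pr(f\ne\pm u_k)=O(\delta)$ for some index $k$ and some fixed sign.

This remains true if $f$ also depends on other randomness. Apply the theorem to $\operatorname{sign}\ell$, which is at least as close to $\ell$ as $f$ is, and differs from $f$ with probability at most $\delta$.

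**(F6)** ([7, Lemma 1].) Let $\mathcal E\subset\mathbb R^t$ be a subspace of dimension at most $d$, and let $\alpha>0$. There is a diagonal matrix $D$ with entries in $[0,1]$, at most $d/\alpha$ of them different from $1$, such that the orthogonal projection onto $D\mathcal E$ has all diagonal entries at most $\alpha$.

### A.2 Proof of Lemma 4.1

(a) Split the rows into $\rho$ groups of size $6s/\theta$. Let each column independently choose one uniform row in each group. Expose the $\rho k$ choices of a set of $k\le s$ columns in order. Each choice repeats an earlier row with conditional probability at most $\theta/6$. So the probability of at least $\theta\rho k=3Lk$ repetitions is at most
$$\binom{\rho k}{3Lk}(\theta/6)^{3Lk}\le (e/6)^{3Lk}\le2^{-3Lk}.$$
There are at most $2^{Lk}$ sets of size $k$, and a union bound finishes the proof.

(b) Let $\lambda=18L^{38}$, so that $\sigma=20\lambda L$. Take $y$ uniform and put $\omega_b=\langle b,y\rangle+\nu_b$. Here the $\nu_b$ are independent integers with $\Pr(\nu_b=j)\propto(1-1/\lambda)^{|j|}$.

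There are at most $2^{3L}$ checks. Hence some $|\nu_b|$ exceeds $\sigma$ with probability at most $2^{3L+1}e^{-20L}\le2^{-20L}$. Fix $\omega$ for which this bound also holds conditionally on $\omega$. Then $|\omega_b|\le n+\sigma$ for all $b$. Let $\mu$ be the conditional law of $y$:
$$\mu(y)\propto(1-1/\lambda)^{\sum_b|\langle b,y\rangle-\omega_b|}.$$
Flipping one bit changes the exponent by at most $2\rho(2L+1)\le\theta\lambda$. It therefore changes $\mu(y)$ by a factor between $1-\theta$ and $(1-\theta)^{-1}$, so $\mu$ is smooth. ∎

## B Proof of the rigidity theorem

Suppose that $z$ copies $y$ with $a$ mismatches on average. Lemma B.2 shows that almost all mismatches lie in a fixed set of $a\,\mathrm{poly}(L)$ coordinates. Lemma B.1 then finds a better matching on that set.

### B.1 Identifying bits at one scale

**Lemma B.1.** *Let $y\in\{\pm1\}^M$ be smooth, let $z\in\{\pm1\}^{M+w}$ with $M,w\geq 1$ and $M+w\le2^{L+1}$, and let $W$ be a discrete random variable. Suppose that $h\ge w+\theta M$ and*
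$$H(y\mid W)\ge M-h,\qquad\mathbb E\|y-Gz-\psi(W)\|^2\le h$$
*for some matrix $G$ and function $\psi$. Then, after a permutation and sign changes of $z$, we have $\mathbb E|y-z_{[M]}|=O(hL^2)$.*

*Proof.* Rounding $Gz+\psi(W)$ recovers $y$ with at most $h$ errors in expectation. By (F1), $H(y\mid z,W)=O(hL)$. Therefore
$$H(z)\ge H(z\mid W)\ge M-O(hL).\tag{2}$$
Put $\bar z=z-\mathbb E[z\mid W]$. By (F3), $\mathbb E\|z-\bar z\|^2=O(hL)$ and $\mathbb E\|\mathbb E[y\mid W]\|^2\le2h$. Centering the hypothesis conditionally on $W$ gives $\mathbb E\|y-G\bar z\|^2=O(h)$. Couple $y$ with a uniform $u$ as in (F2). Then $\mathbb E\|u-G\bar z\|^2=O(h)$.

In the Hilbert space of square-integrable random variables, let $\mathcal U$ be the span of the $u_k$ and $\mathcal V$ the span of the $\bar z_j$. The $u_k$ are orthonormal, so the orthogonal projections satisfy $\operatorname{tr}(P_{\mathcal U}P_{\mathcal V})\ge M-O(h)$. Since $\dim\mathcal V\le M+w$, we get $\operatorname{tr}(P_{\mathcal V}P_{\mathcal U^\perp})=O(h)$.

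Write the map $x\mapsto\sum_jx_j\bar z_j$ in polar form as $Q\Sigma^{1/2}$. Here $\Sigma=\mathbb E\bar z\bar z^\top\preceq\mathbb Ezz^\top$, and $Q$ is a partial isometry onto $\mathcal V$. The matrix $P=Q^*P_{\mathcal U^\perp}Q$ satisfies $0\preceq P\preceq I$ and $\operatorname{tr}P=O(h)$. By (F4) and (2),
$$\sum_j\operatorname{dist}(\bar z_j,\mathcal U)^2=\operatorname{tr}(P\Sigma)\le\mathbb Ez^\top Pz=O(hL).$$
The same bound follows with $z_j$ in place of $\bar z_j$. By (F5), there are indices $k(j)$ and signs with $\sum_j\Pr(z_j\ne\pm u_{k(j)})=O(hL)$.

Let $S$ be the set of values taken by $k(j)$. The vector $z$ is determined by $u_S$ and the list of errors, so $H(z)\le|S|+O(hL^2)$. By (2), $|S|\ge M-O(hL^2)$. Match each $k\in S$ with one $j$ such that $k(j)=k$, and match the other indices arbitrarily. Since $\mathbb E|y-u|\le h$, the claim follows. ∎

### B.2 Localizing the mismatches

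Assume the hypotheses of Theorem 4.2. Let $wL^9\le a\le n$, and let $s$ be the level with $aL^{20}\le s<2aL^{20}$. Let $\mathcal G\subset\mathcal G_0$ have probability at least $1-\theta$, and put
$$e=\tfrac12\,1_{\mathcal G}\,(y-z_{[n]}).$$
Note that $e_k\in\{0,y_k\}$ for every $k$.

**Lemma B.2.** *If $\mathbb E|e|\le a$ and $|e|\le s/4$ always, then there is a fixed set $T\subset[n]$ with $|T|\le aL^{15}$ and $\mathbb E|e_{T^c}|=O(aL^{-4})$.*

*Proof.* Write $B=B_s$ and $t=t_s\le36aL^{57}$, and let $z'$ be the last $w$ coordinates of $z$. By hypothesis,
$$By=Gz_{[n]}+\psi(z')+\zeta,\qquad\mathbb E[1_{\mathcal G}\|\zeta\|^2]\le\gamma s\le2a\tau^2,\qquad\text{where }\tau=L^{-48}.$$
Let $F=G-B$. On $\mathcal G$ we have $z_{[n]}=y-2e$, and hence
$$2Be=Fy-2Fe+\psi(z')+\zeta.\tag{3}$$

**Step 1: the columns of $F$ lie near a small subspace.** By (F1), we can choose an integer $d=O(aL)$ with $d\ge aL$ and $H(e,z')\le d/4$. Suppose that there are columns $F_{k_1},\dots,F_{k_d}$, each at distance more than $\tau$ from the span of its predecessors. Let $o_1,\dots,o_d$ be their Gram–Schmidt unit vectors, and let $S=\{k_1,\dots,k_d\}$.

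By (3), on $\mathcal G$ the vector $Fy+\zeta$ is a function of $(e,z')$. Take its inner product with $o_i$. Given $e$, $z'$, $y_{S^c}$ and the bits $y_{k_j}$ with $j>i$, this determines $y_{k_i}$ unless $\mathcal G$ fails or $|\langle o_i,\zeta\rangle|\ge\tau$. Averaged over $i$, the error probability is at most $\theta+2a/d\le\theta+2/L$.

Fano's inequality and the chain rule now give $H(y_S\mid y_{S^c},e,z')\le d/4$. Thus $H(y_S\mid y_{S^c})\le d/2$, contradicting (F2). So every column of $F$ lies within $\tau$ of a subspace $\mathcal E$ of dimension less than $d$.

**Step 2: removing the subspace.** Apply (F6) with $\alpha=L^{-13}/\rho$. Let $\mathcal R$ be the set of rows where $D\ne1$, so that $|\mathcal R|\le d\rho L^{13}$. Let $P$ be the orthogonal projection onto $D\mathcal E$. Multiplying (3) by $(I-P)D$ gives, on $\mathcal G$,
$$2DBe=F'y+F''e+\psi'(z')+\zeta',\tag{4}$$
where $F'=(I-P)DF$, $F''=2PDB-2F'$ and $\|\zeta'\|\le\|\zeta\|$.

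The columns of $F'$ have norm at most $\tau$. Each column of $P$ has norm at most $\sqrt\alpha$. So the columns of $F''$ have squared norm at most $(2\rho\sqrt\alpha+2\tau)^2=O(\rho L^{-13})$.

**Step 3: estimating $DBe$ from little information.** Let $g$ be an independent standard Gaussian vector in $\mathbb R^t$. Let $\hat e$ keep each entry of $e$ independently with probability $q=L^{-9}$, and be zero elsewhere. Define
$$W_1=F'y+L^{-29}g,\qquad W_2=(\hat e,z',1_{\mathcal G}),\qquad p=\tfrac12\big(W_1+F''\hat e/q+\psi'(z')\big).$$
By (F1), $H(W_2)=O(aL^{-8})$. Independence of the sampling gives
$$\mathbb E\|F''(\hat e/q-e)\|^2\le q^{-1}\sum_k\|F''_k\|^2\,\mathbb Ee_k^2=O(\rho aL^{-4}).$$
Also $L^{-58}t+\gamma s=O(a)$. Hence (4) yields
$$\mathbb E\big[1_{\mathcal G}\|DBe-p\|^2\big]=O(\rho aL^{-4}).\tag{5}$$

**Step 4: decoding outside a small set.** Let $\Gamma(S)$ denote the set of rows met by the columns in $S$. Let $T$ be a largest set satisfying
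$$|T|\le s,\qquad|\Gamma(T)\setminus\mathcal R|\le\tfrac23\rho|T|.$$
The empty set qualifies, so $T$ exists. By expansion, $|T|\le4|\mathcal R|/\rho\le aL^{15}\le s/2$.

Let $\mathcal I$ be the set of rows outside $\mathcal R\cup\Gamma(T)$. By maximality, every $S\subset T^c$ with $|S|\le s/2$ meets at least $\frac23\rho|S|$ rows of $\mathcal I$. The columns in $S$ contain only $\rho|S|$ ones, so at least $\rho|S|/3$ of these rows are met exactly once. Consequently,
$$\|(Bx)_{\mathcal I}\|^2\ge\rho|x|/3\tag{6}$$
for every integer vector $x$ supported on $T^c$ with $|x|\le s/2$.

Regard $e_{T^c}$ as a vector in $\mathbb R^n$ that vanishes on $T$. Then $(DBe)_{\mathcal I}=(Be_{T^c})_{\mathcal I}$. On $\mathcal G$, let $f$ minimize $\|(Bf-p)_{\mathcal I}\|$ over vectors in $\{0,\pm1\}^n$ that vanish on $T$ and have $|f|\le s/4$. Break ties by a fixed rule, and let $f=0$ off $\mathcal G$. Thus $f$ is a function of $(W_1,W_2)$. On $\mathcal G$, the vector $e_{T^c}$ is a candidate in this minimization, so (5) and (6) give
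$$\mathbb E|f-e_{T^c}|=O(aL^{-4}).\tag{7}$$
In particular, $\mathbb E|f|\le2a$.

**Step 5: this information cannot predict bits of $y$.** Since $e_k\in\{0,y_k\}$, (7) gives
$$\mathbb E|e_{T^c}|=\mathbb E\langle e_{T^c},y\rangle\le\mathbb E\langle f,y\rangle+O(aL^{-4}).$$
It remains to bound $\mathbb E\langle f,y\rangle$.

Given the other bits, the log-odds of $y_k$ are $O(\theta)$. Observing $W_1$ changes them by at most $2L^{29}|\langle g,F'_k\rangle|+2L^{58}\tau^2$. This is $O(\theta)$ unless $|\langle g,F'_k\rangle|>L\tau$, which has probability at most $2e^{-L^2/2}$.

Put $\beta_k=\mathbb E[y_k\mid W_1,y_1,\dots,y_{k-1}]$. By the preceding estimate and Jensen's inequality, $\mathbb E(|\beta_k|-c_0\theta)_+\le2e^{-L^2/2}$ for an absolute constant $c_0$. Therefore
$$\mathbb E\langle f,\beta\rangle\le c_0\theta\,\mathbb E|f|+1=O(aL^{-4}).$$

For each fixed value $x$ of $W_2$, let $f_x=f(W_1,x)$ and
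$$Z_x=L^{-4}\langle f_x,y-\beta\rangle-L^{-8}|f_x|/2.$$
Given $W_1$, the variables $y_k-\beta_k$ are martingale differences, each confined to an interval of length 2. Hoeffding's lemma gives $\mathbb Ee^{Z_x}\le1$. Writing $\pi$ for the law of $W_2$, we obtain
$$\mathbb E\big[Z_{W_2}+\ln\pi(W_2)\big]\le\ln\sum_x\pi(x)\,\mathbb Ee^{Z_x}\le0.$$
Hence $\mathbb E\langle f,y-\beta\rangle\le L^{-4}a+L^4H(W_2)=O(aL^{-4})$. Adding the two bounds completes the proof. ∎

### B.3 Proof of Theorem 4.2

We maintain an event $\mathcal G\subset\mathcal G_0$, and an ordering and signing of $z$, such that $\mathbb E[1_{\mathcal G}|y-z_{[n]}|]\le a$. Initially $\mathcal G=\mathcal G_0$ and $a=n$. We show how to halve $a$ whenever $a\ge wL^9$.

Choose $s$ as in Section B.2, and remove from $\mathcal G$ the outcomes with $|y-z_{[n]}|>s/4$. By Markov's inequality, this costs probability at most $4L^{-20}$. There are at most $L$ rounds, so $\Pr(\mathcal G)\ge1-\theta$ throughout. Lemma B.2 now supplies a set $T$. If $T$ is empty, the round is complete.

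Otherwise, let $W$ consist of $y_{T^c}$, $e_{T^c}$, the flag $1_{\mathcal G}$ and, when $\mathcal G$ fails, all of $(y_T,z_T,z')$. By (F1) and (F2),
$$H(y_T\mid W)\ge(1-\theta)|T|-O(aL^{-3})-1-\theta(2|T|+w)=|T|-O(aL^{-3}).$$

By expansion, at least $(1-2\theta)\rho|T|$ rows of $B_s$ meet $T$ exactly once. So all but $2\theta|T|$ of the indices $k\in T$ have a check $b$ that meets $T$ only in $k$. These checks are distinct, and for each of them $y_k$ equals $\langle b,y\rangle$ minus a function of $y_{T^c}$. On $\mathcal G$, the vector $z_{[n]\setminus T}$ is a function of $W$. Thus $\Phi_s$ provides an estimate of $y_k$ that is a linear function of $(z_T,z')$ plus a function of $W$.

Estimate the remaining bits of $y_T$ by zero. Off $\mathcal G$, choose the function of $W$ so that all errors vanish. The total expected squared error is at most $\gamma s+2\theta|T|=O(aL^{-3})$.

Lemma B.1 therefore applies to $y_T$ and $(z_T,z')$ with $h=O(aL^{-3})$. It rematches $T$ with $O(a/L)$ expected errors. Keep the old matching outside $T$. The new expected mismatch on $\mathcal G$ is $O(a/L)+O(aL^{-4})\le a/2$. ∎

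## C Proof of the lower bound

Below, $c_K$ denotes a quantity depending only on $K$, whose value may change from line to line.

### C.1 Proof of Proposition 5.1(a)

Before clipping, the block $X\times Y$ equals
$$\frac1{2\sigma}\Big(2\sum_{k=1}^nb_k\,1[y_k=1]+\big(\sigma-\omega_b-|b|\big)\Big).$$
The last term is an integer of absolute value less than $2^{L+2}$. Expanding it in two's complement writes the whole block as a combination of $n+L+3$ rectangles $\mathbf 1_U\mathbf 1_V^\top$, with $U\subset X$ and $V\subset Y$. Clipping alters a fraction at most $2^{-20L}$ of its entries, each by at most $2^L$.

In the directed case, let $C_0$ be this combination. In the undirected case, replace each rectangle by
$$\mathbf 1_{U\cup V}\mathbf 1_{U\cup V}^\top-\mathbf 1_V\mathbf 1_V^\top=\mathbf 1_U\mathbf 1_V^\top+\mathbf 1_V\mathbf 1_U^\top+\mathbf 1_U\mathbf 1_U^\top.$$
This doubles the number of terms and adds entries of size at most $c_K$ on $X\times X$. In both cases $C_0$ has at most $K-w$ terms and vanishes on $Y\times Y$. The squared error is at most $\kappa^2+2\epsilon2^{-18L}$, plus $c_K\epsilon^2$ in the undirected case. This is at most $2\kappa^2$. ∎

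### C.2 Proof of Proposition 5.1(b)

Write $C=\sum_jr_j\mathbf 1_{U_j}\mathbf 1_{V_j}^\top$, where $V_j=U_j$ in the undirected case, and discard terms with $r_j=0$. Let $v$ be uniform in $Y$, with label $(y,\xi)$, and put $z_j=\mathbf 1_{V_j}(v)$. Every row of $C$, restricted to $Y$, is a linear function of $z$. The root mean square of $C$ on $Y\times Y$ is at most $\kappa+4\kappa/(1-\epsilon)\le9\kappa$.

When applying Theorem 4.2, we convert bits to signs and pad with constant coordinates.

**Step 1: the fit decodes the checks.** For each check $b$, choose a node $x_b$ with that label whose row has the least error on $Y$. For each level $s$,
$$\sum_{b\in B_s}\mathbb E\big(\bar A(x_b,v)-C(x_b,v)\big)^2\le(2L+1)t_s\frac{16\kappa^2}{\epsilon(1-\epsilon)}=O(sL^{-196}).$$
On the event in Lemma 4.1(b), $\langle b,y\rangle$ is an affine function of $\bar A(x_b,v)$ with slope $2\sigma$. On that event, an affine function of $z$ therefore approximates $B_sy$ with expected squared error $O(sL^{-118})$. This is much smaller than $\gamma s$.

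**Step 2: the communities are almost determined by $y$.** We claim that there are an event $\mathcal G$ and a random variable $W_0$ such that
$$\Pr(\mathcal G)\ge1-2\theta,\qquad H(W_0)=O(wL^{20}),\qquad z\text{ is a function of }(y,W_0)\text{ on }\mathcal G.\tag{8}$$
Put $w_1=2wL$.

*Directed case.* Here $K\le n+w_1$, so Theorem 4.2 applies directly. Let $W_0$ list the mismatches on $\mathcal G$ and the $w_1$ unmatched bits. Then (F1) gives (8).

*Undirected case.* Here $K\le2(n+w_1)$, so $z$ has about twice too many coordinates. Split it into $z^+$ and $z^-$ according to the sign of $r_j$. We show that either part alone decodes the checks.

Call a value of $z$ *frequent* if its probability is at least $4^{-K}$, and let $\mathcal Z$ be the set of frequent values. Then $\Pr(z\notin\mathcal Z)\le2^{-K}$. On $Y\times Y$, the entries of $C$ depend only on the values of $z$ at the two nodes. They define a matrix $\tilde C$ on $\mathcal Z\times\mathcal Z$, with entries of absolute value at most $9\cdot4^K\kappa$.

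Regard each $z_j$ as a vector in $\mathbb R^{\mathcal Z}$. Suppose that $r_j<0$ and that $z_j$ is outside the span of the coordinates of $z^+$. Choose $\varphi\in\mathbb R^{\mathcal Z}$ orthogonal to that span, with $\langle\varphi,z_j\rangle=1$. There are finitely many possible configurations, so we may take $\|\varphi\|_1\le c_K$. Then
$$|r_j|\le\sum_{i:\,r_i<0}|r_i|\langle\varphi,z_i\rangle^2=-\varphi^\top\tilde C\varphi\le c_K\kappa.$$
For sufficiently small $\epsilon$, all such terms together contribute at most $2^{-K}$ to any entry of $C$. Hence, when $z\in\mathcal Z$, every $C(x_b,v)$ is within $2^{-K}$ of a linear function of $z^+$.

Combined with Step 1, this shows that $z^+$ satisfies the decoding hypothesis of Theorem 4.2. The event $\mathcal G_0$ is the intersection of $\{z\in\mathcal Z\}$ with the event in Lemma 4.1(b). By symmetry, the same holds for $z^-$.

The shorter part has at most $n+w_1$ coordinates, so Theorem 4.2 applies to it with parameter $w_1$. A constant coordinate matched with a bit of $y$ contributes at least $1/2-2\theta\ge1/3$ to the expected mismatch. So the shorter part has at least $n-3w_1L^9$ coordinates. The longer part therefore has at most $n+4w_1L^9$, and Theorem 4.2 applies to it with parameter $4w_1L^9$.

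Intersect the two resulting events. Let $W_0$ list the mismatches on this intersection and the unmatched bits of both parts. Again (F1) gives (8).

**Step 3: the fit misses the faint block.** Let $W$ record $1_{\mathcal G}$ and $W_0$, and also $\xi$ when $\mathcal G$ fails. Then
$$H(W)\le1+O(wL^{20})+2\theta J=O(J/L).$$
For each value of $(y,W)$, either $z$ or $\xi$ is determined. Since $\xi$ is independent of $y$,
$$H(\xi\mid z)\ge H(\xi\mid z,y,W)=H(\xi\mid y,W)\ge J-O(J/L).$$
By (F3), $\bar\xi=\mathbb E[\xi\mid z]$ satisfies $\mathbb E\|\bar\xi\|^2=O(J/L)$.

Let $v'$ be an independent copy of $v$, and mark its variables with primes. For fixed $v$, the entry $C(v,v')$ depends on $v'$ only through $z'$. The coordinates of $\xi$ are orthonormal, so Cauchy–Schwarz gives
$$\mathbb E\big[C(v,v')\langle\xi,\xi'\rangle\big]=\mathbb E\big[C(v,v')\langle\xi,\bar\xi'\rangle\big]\le9\kappa\big(\mathbb E\|\bar\xi\|^2\big)^{1/2}=O\big(\kappa\sqrt{J/L}\big).$$
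On the other hand, Khintchine's inequality gives
$$\mathbb E\big[\bar A(v,v')\langle\xi,\xi'\rangle\big]=\tfrac\kappa2\,\mathbb E|\langle\xi,\xi'\rangle|\ge\kappa\sqrt J/4.$$
So for some $i\in[J]$,
$$\mathbb E\big[(\bar A-C)(v,v')\,\xi_i\xi_i'\big]\ge\frac{\kappa}{8\sqrt J}.$$
The left side is a signed sum over the four rectangles determined by the signs of $\xi_i$ and $\xi_i'$. Since $|Y|^2\ge N^2/4$, one of these rectangles witnesses $\|\bar A-C\|_\square\ge\kappa/(128\sqrt J)$. ∎

### C.3 Proof of Theorem 3.1

Fix $K$, $w$ and $\epsilon$, and let $o(1)$ refer to $N\to\infty$. For $m\in[K-w,K]$, the matrix $C_0$ is feasible at rank $m$, and Proposition 5.1(b) applies to fits of rank $m$. Note that
$$\frac{\kappa}{\sqrt J}=\frac{\sqrt\epsilon}{\sqrt w\,L^{127.5}}.$$

(i) Let $A$ be the undirected $\bar A$ with its diagonal set to zero. Then $\|A-\bar A\|_{\rm F}=o(1)$ and $\|A\|_{\rm F}\le\sqrt{3\epsilon}$. Every $1$-minimizer $C$ satisfies
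$$\|\bar A-C\|_{\rm F}\le2\sqrt2\,\kappa+o(1)\le4\kappa.$$
Hence $\|A-C\|_\square\ge\kappa/(128\sqrt J)-o(1)$. For large $K$ and then large $N$, this gives the stated bound.

(ii) Start from the directed $\bar A$. Include each arc between distinct nodes independently, with the probability given by $\bar A$. With high probability, $Z=A-\bar A$ has spectral norm $o(N)$; fix such an outcome. Then $\|Z\|_\square=o(1)$. Moreover, uniformly over matrices $C$ of rank at most $K$,
$$N^{-2}|\operatorname{tr}(Z^\top C)|\le o(1)\,\|C\|_{\rm F}.$$

Let $C$ be a $\delta$-minimizer with $\delta=(\log K)^{-256}$. The minimum error is at most $\|A\|_{\rm F}\le1$. So $\|C\|_{\rm F}\le3$ and $\|A-C\|_{\rm F}^2\le\|A-C_0\|_{\rm F}^2+3\delta$. Expanding both squares with $A=\bar A+Z$ gives
$$\|\bar A-C\|_{\rm F}^2\le2\kappa^2+3\delta+o(1)\le16\kappa^2.$$
By Proposition 5.1(b), $\|A-C\|_\square\ge\kappa/(128\sqrt J)-o(1)$. Since $\epsilon=1/2$, this exceeds $1/(\sqrt w(\log K)^{128})$ for large $K$ and then large $N$. ∎
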